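# Bayesian Optimization with Cost-varying Variable Subsets at Every Noise Level and Cost Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bayesian optimization with cost-varying variable subsets* (BOCVS), the learner pays to set some of the query variables and the others are drawn at random. The known regret bound is at least of order $\sqrt T$ however small the noise is, and it does not determine what cheap control sets are worth. We first give a sharper bound for every continuous kernel. For Matérn kernels and densities bounded above and below, we then determine the minimax regret up to logarithmic factors whenever one control set contains the others. It is an explicit function of the budget, all the costs, and the noise level, zero included. For arbitrary control sets, the same formula is tight if the costs are comparable or the noise is bounded away from zero. With exact observations, the regret is bounded once the smoothness exceeds the number of *controlled* variables. At low noise, cheap and expensive control sets can be complements, and the minimax regret then depends on a product of powers of their costs.

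## 1 Introduction

*Bayesian optimization* (BO) searches for the maximizer of an unknown function whose evaluations are expensive. In many experiments, fixing an input is itself an expense. A grower may fix a few soil nutrients and merely measure the rest, and a manufacturer may pay for tight tolerances on only some dimensions of a part. The work of Tay et al. [22] modeled such decisions as BOCVS and proposed the UCB-CVS algorithm. In the notation of Secs. 3 and 4, its main result [22, Theorem 4.1] is that with probability at least $1-\delta$,

$$R_T\le \mathcal O\Bigg(\Big(B+\sqrt{\gamma_T(\mathcal X)+\log\tfrac{m+1}{\delta}}\Big)\sum_{i=1}^m c_i\Big(\sqrt{T_i\gamma_{T_i}(\widetilde{\mathcal X}_i)}+\log\tfrac{m+1}{\delta}\Big)\Bigg)+c_m\sum_{t=1}^T\epsilon_t .\tag{1}$$

Here $\widetilde{\mathcal X}_i$ is a box containing all queries that control set $i$ can produce, and $(\epsilon_t)$ is a schedule supplied by the user.

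This bound leaves two questions open. First, the random variables are observed and their distributions are known, so their effect can be learned and subtracted. How much regret remains when the measurements are precise? Second, cheap control sets enter the algorithm through the schedule, which appears in (1) as a penalty. How much can they save? The questions are linked, because cheap queries can learn the effect that is then subtracted from expensive ones. Our contributions are as follows:

- For every continuous kernel and all distributions, we replace the first $\gamma_T(\mathcal X)$ in (1) by the logarithm of a net size and remove the schedule. The remaining information gain involves only the controlled variables, and its regularizer can be arbitrarily small (Theorem 4.1).
- For Matérn kernels, we prove an upper bound for all costs and noise levels (Theorem 4.2) and lower bounds that match it in the cases listed in the abstract (Theorem 4.3). This is our main result. Its explicit consequences are in Corollary 4.4 and Sec. 5.

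## 2 Related Work

The work of [8] introduced partially specified queries, and [22] added costs. The work of [10] treats unknown costs and different regret criteria, with the same type of confidence width as (1). None of these results gives the minimax dependence on costs and noise. Budgeted causal bandits [19] weigh observations against interventions over finitely many arms.

In conventional BO, phased elimination attains regret $\widetilde{\mathcal O}(\sqrt{T\gamma_T})$ [5, 15], which is nearly optimal [17, 20]. Without noise, the Matérn-$\nu$ regret is of order $T^{1-\nu/d}$ for $\nu<d$ and is bounded for $\nu\ge d$ (see [12, 16]). These results require control of all $d$ variables. We take the elimination scheme from [5, 15], the use of a vanishing regularizer from [12], and the bump constructions from [3, 20].

Subtracting a fitted function and averaging the residual is a classical Monte Carlo device. Its rates for a single integral are studied in [2, 4, 14], and bandits with externally supplied control variates in [11, 24]. The closest estimation problem to ours is parametric integration [9], from which we borrow multilevel discretization and the allocation of samples according to estimated norms. There, every coordinate can be chosen, so an integration point can be reused at several parameter values. Our learner generally cannot do this, and it pays for each poor query.

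## 3 BO and Gaussian Processes

Let $k$ be a continuous kernel on $\mathcal X=[0,1]^d$ with $k(x,x)\le1$, and let $\|\cdot\|_k$ be the norm of its *reproducing kernel Hilbert space* (RKHS). Given queries $x_1,\dots,x_n$ with Gram matrix $\mathbf K_n$ and a regularizer $\lambda>0$, the Gaussian process posterior variance satisfies the standard identities

$$\sigma_n^2(x)=\min_{w\in\mathbb R^n}\Big\|k(x,\cdot)-\sum_tw_tk(x_t,\cdot)\Big\|_k^2+\lambda|w|^2,\qquad \det\Big(\mathbf I+\frac{\mathbf K_n}{\lambda}\Big)=\prod_{t\le n}\Big(1+\frac{\sigma_{t-1}^2(x_t)}\lambda\Big).\tag{2}$$

The *maximum information gain* (MIG) $\gamma_n$ of a set is the largest value of $\frac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_n)$ over $n$ queries in that set, with repetitions allowed.

For the Matérn kernel with smoothness $\nu>0$, put $\alpha=\nu+d/2$. Its RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^\alpha(\mathbb R^d)$, with an equivalent norm [3, 13].

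## 4 BO with Cost-varying Variable Subsets (BOCVS)

We use the model of [22]. There are distinct control sets $\mathcal I_1,\dots,\mathcal I_m\subseteq[d]$, at least one of them nonempty, with costs $0<c_1\le\dots\le c_m$. The objective satisfies $\|f\|_k\le B$.

In iteration $t$, the learner *plays* a control set $i_t$ with values $u_t$ for its variables and pays $c_{i_t}$. Each other variable $\ell$ is drawn independently from a known distribution $\mathcal P_\ell$. The learner sees the complete query $x_t$ and $y_t=f(x_t)+\xi_t$. The $\xi_t$ are i.i.d., centered and $\sigma$-sub-Gaussian, where $\sigma\ge0$. The run ends, after $T$ iterations, when what remains of the budget $C\ge c_1$ cannot pay for the chosen set.

Write $g_i(u)=\mathbb E f([u,X^{-i}])$, where $X^{-i}$ collects the variables outside $\mathcal I_i$. The cost-varying cumulative regret is

$$R_T=\sum_{t=1}^Tc_{i_t}\Big(\max_{i,u}g_i(u)-g_{i_t}(u_t)\Big).$$

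Let $T_i$ count the plays of set $i$. A control set is *maximal* if no other contains it. The values of a smaller set are averages of those of a larger one, so some maximal set is optimal.

### 4.1 PE-CVS

Define $\mu_{i,u}=\mathbb E\,k([u,X^{-i}],\cdot)$, so that $g_i(u)=\langle f,\mu_{i,u}\rangle_k$. For each maximal $i$, fix a finite net $\mathcal A_i$ such that every $\mu_{i,u}$ is within $c_1/C$ of some $\mu_{i,u'}$ with $u'\in\mathcal A_i$. Alg. 1 runs phased elimination on these nets. The constant $K_0\ge1$ is the accuracy constant of the estimator used.

**Algorithm 1** PE-CVS

1. Set the *active set* $A_i=\mathcal A_i$ for each maximal $i$.
2. **For** phases $\tau=0,1,\dots$, until the budget runs out:
   - Put $\epsilon=B2^{-\tau}$ and $\delta_\tau=\delta/(2m(\tau+1)^2)$.
   - For each nonempty $A_i$, call an estimator to obtain $\hat g_i$ such that $|\hat g_i-g_i|\le K_0\epsilon$ on $A_i$ with probability at least $1-\delta_\tau$.
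   - Delete every active $(i,u)$ whose estimate is more than $2K_0\epsilon$ below the largest estimate.

Our first estimator (Appendix A.2) fits $f$ online and uses the fit as a control variate. Let $\bar\gamma_{i,n}(\lambda)$ be the MIG of the *marginal kernel* $\langle\mu_{i,u},\mu_{i,u'}\rangle_k$, and put $L=\log\big(2mC\sum_i|\mathcal A_i|/(c_1\delta)\big)$.

**Theorem 4.1.** *With probability at least $1-\delta$, PE-CVS with the first estimator satisfies, simultaneously for all $\lambda_1,\dots,\lambda_m>0$,*

$$R_T\le K\sum_{i:\,T_i\ge1}c_i\Big[\big(\sigma\sqrt L+B\sqrt{\lambda_i}\big)\sqrt{T_i\bar\gamma_i}+BL\bar\gamma_i\log(2T_i)\Big],\qquad\bar\gamma_i:=1+\bar\gamma_{i,T_i}(\lambda_i),$$

*where $K$ is an absolute constant.*

The determinant in (2) is a convex quadratic in each feature vector separately. Jensen's inequality therefore gives $\bar\gamma_{i,n}\le\gamma_n(\widetilde{\mathcal X}_i)$ at the same regularizer. For Hölder continuous kernels, $L$ is logarithmic in $C/c_1$. Thus $\lambda_i=1$ gives the improvement over (1) that elimination is known to give in conventional BO.

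Small regularizers give more. For the squared exponential kernel, the marginal kernel is a multiple (at most 1) of the same kernel in $|\mathcal I_i|$ dimensions. Repeating points gives $\bar\gamma_{i,n}(1/n)\le\bar\gamma_{i,n^2}(1)=\mathcal O(\log^{|\mathcal I_i|+1}(2n))$ [21]. So the noise-free regret is polylogarithmic for arbitrary distributions.

The remaining results use the following assumption.

**Assumption M.** *The kernel is Matérn with smoothness $\nu>0$, and every $\mathcal P_\ell$ has a density on $[0,1]$ with values in $[1/\kappa,\kappa]$.*

The truncated normal distributions used in [22] satisfy the density condition. By rescaling $f$ and $\sigma$, we take $B=1$. From here on, $K$ denotes constants that depend only on $d$, $k$ and $\kappa$ and may change between occurrences. They do not depend on the costs, the budget or the noise.

Fix a maximal set $i$ and an accuracy $\epsilon\in(0,1]$, and put

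$$s=|\mathcal I_i|,\qquad q=d-s,\qquad\beta=2\nu+q,\qquad o_j=|\mathcal I_j\cap\mathcal I_i|,\qquad D=\epsilon^{-2-2s/\beta}.$$

A play of set $i$ can be nearly optimal, whereas a play of another set may have a constant gap. Accordingly, define *prices* $\pi_i=c_i\epsilon$ and $\pi_j=c_j$ for $j\ne i$. The lowest price is $\pi_*=\min\{c_1,c_i\epsilon\}$. Let

$$N=\max\big\{\epsilon^{-d/(\nu+q)},\ \epsilon^{-2s/\beta},\ \sigma^2D\big\},\qquad N'=\min_{j\in[m]}\Big(\frac{\pi_j}{\pi_*}D\Big)^{d/(d+\beta+o_j)},$$

$$\Phi_i(\epsilon)=\pi_*\max\{N,N'\},\qquad\Psi(C)=\max_{i\text{ maximal}}\ \sup_{0<\epsilon\le1}\min\{C\epsilon,\Phi_i(\epsilon)\}.$$

The three terms of $N$ count the queries needed to hit a small bump, to hit a thin ridge, and to detect that ridge in noise. The term $N'$ accounts for variation of $f$ that is too fine to fit and therefore acts as noise.

**Theorem 4.2.** *Under Assumption M, for all control sets, costs and $\sigma\ge0$, PE-CVS with the estimator of Appendix A.3 satisfies, with probability at least $1-\delta$,*

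$$R_T\le K\sum_{i\text{ maximal}}\sum_{\tau\ge0}(\tau+1)^3\Big(\tau+\log\frac2\delta\Big)\min\{C2^{-\tau},\Phi_i(2^{-\tau})\}\le K\,\Psi(C)\log^5\frac{2C}{c_1\delta}.$$

This estimator fits $f$ with the lowest-priced plays, locates the regions where the residual is large, and samples those regions with a second control set. The difficulty is that the residual's variance may come from values too rare to have been seen. We show that measurements at all intermediate scales bound the residual up to a part whose *mean* is negligible.

**Theorem 4.3.** *Suppose that Assumption M holds, $C\ge2c_m$, and the noise is $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. For every learner, there is an $f$ with $\|f\|_k\le1$ such that, with probability at least $1/2$:*

*(a) $R_T\ge\Psi(C)\big/\big(K\min\{c_m/c_1,\,1+\sigma^{-2}\}\big)$, for any collection of control sets;*

*(b) $R_T\ge\Psi(C)\big/\big(K\log(2C/c_1)\big)$, if one control set contains all the others.*

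Part (b) hides a ridge in smooth random clutter, placed so that no control set can aim at it cheaply. Since observations may be exact, nearby queries partly cancel the clutter. An interpolation bound and a supermartingale show that even an adaptive learner gains little from this.

**Corollary 4.4.** *Under Assumption M, fix the costs, let $s$ be the largest size of a control set, and put $\theta=s/(2\nu+d)$. As $C\to\infty$, uniformly over Gaussian noise levels $\sigma\in[0,1]$, the minimax regret is*

$$\widetilde\Theta\big(C^{\chi}+\sigma^{1-\theta}C^{(1+\theta)/2}\big),\qquad\chi=\begin{cases}0,&s\le\nu,\\ (s-\nu)/d,&\nu\le s\le\nu+d/2,\\ 3/2-(\nu+d/2)/s,&s\ge\nu+d/2.\end{cases}$$

*If $\sigma=0$ and $s<\nu$, then for every budget, PE-CVS has $R_T\le Kc_m\log(2/\delta)$ with probability at least $1-\delta$.*

All proofs are in Appendix A.

### 4.2 Practical Considerations

PE-CVS needs no schedule, since the prices decide when to use cheap control sets. It uses $B$, $\sigma$, the kernel and exact integrals against the known distributions. Its constants are chosen for the proofs and can grow quickly with $d$. We make no claim about its empirical performance.

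## 5 Examples and Discussion

**(1) The threshold for bounded regret depends on the number of controlled variables.** Take $d=5$ and control sets of size 2, as in the airfoil example of [22], with $\nu=5/2$. The MIG estimate of [23] makes (1) linear in $T$. Setting $\sigma=0$ in its confidence width improves this to $\widetilde{\mathcal O}(T^{3/4})$. Noise-free conventional BO has regret of order $T^{1/2}$ here. By Corollary 4.4, the noise-free BOCVS regret is bounded.

**(2) If $\mathcal I_m=[d]$, only two costs matter.** Here $q=0$ and $N'\le N$ by (3) below. Hence $\Phi_m(\epsilon)=\min\{c_1,c_m\epsilon\}\,\epsilon^{-d/\nu}\max\{1,\sigma^2/\epsilon^2\}$. For example, for $\sigma=0$ and $\nu<d$, the minimax regret is, up to logarithms,

$$\min\big\{c_m^{\nu/d}C^{1-\nu/d},\ c_1^{\nu/(\nu+d)}C^{d/(\nu+d)}\big\}.$$

This quantifies the benefit of cheap plays that [22, Theorem 4.4] expresses through data-dependent residual terms.

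**(3) If some variable cannot be controlled, control sets can be complements.** Take $d=2$, $\nu=1/2$ and $\sigma=0$, with control sets $\emptyset$ and $\{1\}$ of costs $c<1$ and $1$. Then $\Phi(\epsilon)=\epsilon^{-1/3}$ for $\epsilon\le c$, and otherwise

$$\Phi(\epsilon)=\max\big\{c\epsilon^{-4/3},\ \min\{c\epsilon^{-3/2},\,c^{3/5}\epsilon^{-4/5}\}\big\}.$$

Up to logarithms, the minimax regret for $C\ge2$ has four regimes:

| Budget $C$ | below $c^{-3/7}$ | $c^{-3/7}$ to $c^{-3/4}$ | $c^{-3/4}$ to $c^{-4/3}$ | above $c^{-4/3}$ |
|---|---|---|---|---|
| Regret | $c^{2/5}C^{3/5}$ | $c^{1/3}C^{4/9}$ | $c^{3/7}C^{4/7}$ | $C^{1/4}$ |

With general costs, the second entry is $c_1^{1/3}c_2^{2/9}C^{4/9}$. In that regime, cheap plays build the control variate and expensive plays average what it leaves.

## 6 Conclusion

We sharpened the regret bound for BOCVS and, for Matérn kernels, found how the minimax regret depends jointly on the noise and the costs. The main open case is low noise with very unequal costs and several maximal control sets.

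## References

[1] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. In *Proc. STOC*, 2004.

[2] J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? arXiv:2305.16527.

[3] A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

[4] X. Cai, C. T. Lam, and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. arXiv:2202.10615.

[5] R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *Proc. ICML*, 2021.

[6] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 7, 1996.

[7] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

[8] S. Hayashi, J. Honda, and H. Kashima. Bayesian optimization with partially specified queries. *Machine Learning*, 111, 2022.

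[9] S. Heinrich. Randomized complexity of parametric integration and the role of adaption, I and II. arXiv:2306.13471 and arXiv:2306.13499.

[10] V. V. Hoang, Q. A. H. Nguyen, and H. T. Tran. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863.

[11] W. Huang, Q. Feng, R. Zhu, and C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737.

[12] S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363.

[13] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.

[14] D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055.

[15] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *Proc. AISTATS*, 2022.

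[16] Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.

[17] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[18] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, 10, 1980.

[19] V. Nair, V. Patil, and G. Sinha. Budgeted and non-budgeted causal bandits. arXiv:2012.07058.

[20] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

[21] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting. In *Proc. ICML*, 2010.

[22] S. S. Tay, C. S. Foo, D. Urano, R. Leong, and B. K. H. Low. Bayesian optimization with cost-varying variable subsets. In *Proc. NeurIPS*, 2023.

[23] S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In *Proc. AISTATS*, 2021.

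[24] A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. arXiv:2105.03962.

## A Proofs

We repeatedly use the standard median trick. If each of $n$ independent numbers ($n$ odd) lies in a given interval with probability at least $3/4$, then so does their median, except with probability at most $e^{-n/8}$.

### A.1 Common Steps

**Elimination.** We will show that each estimator call, if run to completion, meets its accuracy and sample bounds with conditional probability at least $1-\delta_\tau$. All calls then do so with probability at least $1-\delta$.

On this event, the best action in the nets is never deleted, and every survivor of phase $\tau$ is within $4K_0B2^{-\tau}$ of it. Restricting to the nets adds at most $c_1B$ to $R_T$ in total. Apart from this amount, an active play of set $i$ in a phase of accuracy $\epsilon$ has regret at most $8K_0c_i\epsilon$. Any play of set $j$ has regret at most $2Bc_j$.

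**Bounds on $N'$.** We have

$$N'\le D^{d/(d+\beta)},\qquad D^{d/(d+\beta+s)}\le N,\qquad \pi_*N\le\Phi_i(\epsilon)\le c_i\epsilon N.\tag{3}$$

For the first bound, take $j$ with $\pi_j=\pi_*$. It implies $N'\le N/\sigma^2$, and also $N'\le N$ when $q=0$. The second follows from the first term of $N$, because $2(\nu+q)=\beta+q$ and $q\le\beta$ gives $(1+s/\beta)(\beta+q)\le d+\beta+s$. The third follows from the second by taking $j=i$.

Taking $\epsilon=1$ also shows that $\Psi(C)\ge c_1$.

### A.2 Proof of Theorem 4.1

**One action.** Play $(i,u)$ for $n=\lceil B/\epsilon+\sigma^2/\epsilon^2\rceil$ iterations. Starting from $h_1=0$, apply the Widrow–Hoff update $h_{t+1}=h_t+(y_t-h_t(x_t))k(x_t,\cdot)$. With $e_t=f(x_t)-h_t(x_t)$, the usual potential calculation (cf. [6]) gives

$$\|f-h_{t+1}\|_k^2\le\|f-h_t\|_k^2-2e_t(e_t+\xi_t)+(e_t+\xi_t)^2=\|f-h_t\|_k^2-e_t^2+\xi_t^2 .$$

Hence $\sum_t\mathbb Ee_t^2\le B^2+n\sigma^2$. Each number $y_t-h_t(x_t)+\langle h_t,\mu_{i,u}\rangle_k$ has conditional mean $g_i(u)$ and variance at most $\mathbb Ee_t^2+\sigma^2$. Their average is therefore unbiased, with variance at most $(B^2+2n\sigma^2)/n^2\le3\epsilon^2$.

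**All active actions.** Use the marginal kernel with regularizer $\eta^2$, where $\eta=\epsilon/B$. Pick any $u_1\in A_i$. While some active point has posterior variance above $\eta^2$, add it to the list. This yields $u_1,\dots,u_M$. By (2), every $u\in A_i$ has weights $w$ with $|w|\le1$ and $\|\mu_{i,u}-\sum_aw_a\mu_{i,u_a}\|_k\le\eta$.

Estimate the values $g_i(u_a)$ independently as above and combine them with these weights. The result has bias at most $\epsilon$ and variance at most $3\epsilon^2$, so its error is at most $4\epsilon$ with probability at least $3/4$. Let $\hat g_i(u)$ be the median of $\mathcal O(\log(|A_i|/\delta_\tau))$ repetitions. A union bound gives the required accuracy with $K_0=4$. A completed phase $\tau$ has at least $2^\tau$ plays, so every phase that starts uses at most $KL$ repetitions.

**Counting plays.** Suppose the call makes $t\le T_i$ plays. Put $r=\lceil\lambda_i/\eta^2\rceil$ and $M'=\min\{M,\lfloor t/r\rfloor\}$. Repeating each of $u_1,\dots,u_{M'}$ exactly $r$ times and using (2) gives $(M'-1)\log2\le2\bar\gamma_{i,T_i}(\lambda_i)$. So $M'\le3\bar\gamma_i$.

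If $M'=M$, then $t\le KLn\bar\gamma_i$. Otherwise $t\le(M'+1)r$. In both cases,

$$\epsilon t\le K\bar\gamma_i\big((L\sigma^2+\lambda_iB^2)/\epsilon+LB\big).$$

Sum this over the phases with $\epsilon>\epsilon_*:=B/T_i+\sqrt{\bar\gamma_i(L\sigma^2+\lambda_iB^2)/T_i}$, of which there are at most $K\log(2T_i)$. The other phases contribute at most $\epsilon_*T_i$ to $\sum\epsilon t$. Appendix A.1 now gives the theorem. ∎

### A.3 Proof of Theorem 4.2

Fix a call for set $i$ with active set $A$ and $\epsilon=2^{-\tau}$. Write $x=(u,z)\in[0,1]^s\times[0,1]^q$, and let $Z\sim P$ denote the uncontrolled variables. If $q=0$, then $z$ takes a single value.

*Polynomials* have degree at most $\lceil\alpha\rceil$ in each variable. A cube of *level* $r$ is a cell of the dyadic partition with side $2^{-r}$. Let $e(Q)$ be the uniform distance on $Q$ from $f$ to the polynomials. For $U\subseteq[0,1]^s$ of level $r$, put $e_U(z)=e(U\times W)$, where $W$ is the level-$r$ cube containing $z$, and put $V_U=\mathbb Ee_U(Z)^2$. Lemma A.1 and $P(W)\le K2^{-rq}$ give

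$$\sum_{U\text{ of level }r}V_U\le K2^{-r\beta}.\tag{4}$$

Let $\Lambda$ be an odd integer that is a sufficiently large constant multiple of $\tau+\log(2/\delta)$, up to rounding. We use at most $2^{K(\tau+1)}$ events below, each failing with probability at most $Ke^{-\Lambda/8}$. So all of them hold with probability at least $1-\delta_\tau$.

**Designs.** A *design with domain* $\mathcal D\subseteq[0,1]^s$ assigns to each dyadic cube $U$ meeting $\mathcal D$ a probability measure $\rho_U$ on $\mathcal D\cap U$ such that

$$\sup_{\mathcal D\cap U}p^2\le K_1\int p^2\,d\rho_U\quad\text{for all polynomials }p.\tag{5}$$

A *sample from $U$* is an observation at $(u,z)\sim\rho_U\otimes P$. We use two designs.

- The *active design* has $\mathcal D=A$. Among the monomial vectors of the points of $A\cap U$, choose a basis of their span with the largest volume, and let $\rho_U$ be uniform on the chosen points. By Cramer's rule, every other such vector has coefficients in $[-1,1]$ (a barycentric spanner [1]). This gives (5). A sample takes one active play of set $i$.
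- The *natural design* has $\mathcal D=[0,1]^s$, and $\rho_U$ is the product of the $\mathcal P_\ell$ conditioned on $U$. Here (5) follows from the density bounds and equivalence of norms on polynomials.

Any set $j$ can produce natural samples. Suppose the level-$r$ cubes have quotas $n_U$, each zero or at least $\Lambda$. Group the cubes into *fibers* by their projection onto the coordinates in $\mathcal I_j\cap\mathcal I_i$. For each fiber, play set $j$ with its variables drawn from the $\mathcal P_\ell$ conditioned on that fiber, until all its quotas are met. Keep the first $n_U$ observations in each $U$. They are i.i.d. samples from $U$.

A play hits a given cube of its fiber with probability at least $2^{-r(s-o_j)}/K$. By a Chernoff bound, the number of plays is at most

$$K2^{r(s-o_j)}\sum_{\text{fibers}}\ \max_{U\text{ in the fiber}}n_U\ \le\ K2^{rs}\max_Un_U .\tag{6}$$

The active design also obeys (6), with $o_i=s$.

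**The plan.** We choose a size $n$, a *base source* and a *focus source*.

- If $c_1<c_i\epsilon$ and $\Phi_i(\epsilon)\le C\epsilon$, put $n=\max\{N,N'\}$. The base source is set 1 with the natural design. The focus source is a set $j$ attaining $N'$, with the active design if $j=i$ and the natural design otherwise.
- In all other cases, put $n=N$ and $j=i$, and use the active design for both sources.

Let $\pi_{\rm b}$ and $\mathcal D$ be the price and domain of the base source. The focus domain lies between $A$ and $\mathcal D$. The definition of $N'$ in the first case, and (3) in the second, give

$$\pi_jDn^{-(\beta+o_j)/d}\le\pi_{\rm b}n.\tag{7}$$

Put $r_1=\lceil2\tau/\beta\rceil$, $r_0=\min\{r_1,\lceil d^{-1}\log_2n\rceil\}$ and $J=r_1-r_0+1\le K(\tau+1)$. For a cube $U$ of level at least $r_0$, let $U^\circ$ be its ancestor of level $r_0$.

**Stage 1: fit a control variate.** Take $K\Lambda2^{r_0q}$ base samples from each level-$r_0$ cube $U$ meeting $\mathcal D$. By (6), this takes at most $K\Lambda n$ plays. On each level-$r_0$ cell $U\times W$, let $\hat f$ be a least-squares polynomial fit. Put $F=f-\hat f$.

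Let $\mathbf p$ be the vector of an orthonormal polynomial basis in $L_2(\rho_U\otimes P(\cdot\mid W))$. By (5) and its analogue in $z$, we have $|\mathbf p|\le K$ on $(\mathcal D\cap U)\times W$, and polynomials of norm zero vanish there.

With a large enough constant in the quota, each cell receives at least any prescribed constant multiple of $\Lambda$ samples. Hoeffding's inequality then makes the empirical Gram matrix of $\mathbf p$ at least $\mathbf I/2$. The sub-Gaussian tail bound makes the empirical mean of $\mathbf p\,\xi$ at most $\sigma$ in norm. Subtracting the best polynomial approximation in the normal equations yields

$$|F(u,z)|\le K\big(e_U(z)+\sigma\big)\qquad\text{for }U\text{ of level }r_0\text{ and }u\in\mathcal D\cap U.\tag{8}$$

Moreover, on any cube $U$ of level at least $r_0$, the function $\hat f(\cdot,z)$ is a polynomial. So $F(\cdot,z)$ is within $e_U(z)$ of a polynomial there.

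**Stage 2: measure the residual at every scale.** For each $r\in[r_0,r_1]$ and each level-$r$ cube $U$ meeting $\mathcal D$, take $\Lambda$ blocks of $n_r=\lceil J^22^{-r\beta}/\epsilon^2\rceil$ base samples. Let $v_U$ be the median of the block means of $(y-\hat f(x))^2$.

The quantity $2^{r(s-\beta)}/\epsilon^2$ is monotone in $r$. At $r_1$ it is at most $2^{r_1s}\le Kn$. If $r_0<r_1$, then $2^{r_0d}\ge n\ge\epsilon^{-2d/(\beta+q)}$, so at $r_0$ it is at most $2^{r_0d}\le Kn$. This stage therefore takes at most $K\Lambda J^3n$ plays.

Markov's inequality, (8) and the median trick give

$$v_U\le K(V_{U^\circ}+\sigma^2).\tag{9}$$

For a bound in the other direction, apply Lemma A.2 to $F^2$. We have $F^2\le2(F+\xi)^2+2\xi^2$, and a block mean of $\xi^2$ is at most $8\sigma^2$ with probability at least $7/8$. By the median trick, there is a set $E_U\subseteq U\times[0,1]^q$ with

$$(\rho_U\otimes P)(E_U)\le\frac4{n_r},\qquad\int_{E_U^c}F^2\,d(\rho_U\otimes P)\le K(v_U+\sigma^2).\tag{10}$$

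**An envelope for the residual.** A *leaf* is a level-$r_1$ cube meeting $A$. Fix a leaf $U$ with ancestors $U_{r_0}\supseteq\dots\supseteq U_{r_1}=U$, and write $e_r=e_{U_r}$. Let $Y_r$ be the set of $z$ at which the section of $E_{U_r}$ has $\rho_{U_r}$-measure above $1/(2K_1)$. By (10), $P(Y_r)\le K/n_r$. Put

$$a_r(z)^2=\int F(u',z)^2\,\mathbb 1[(u',z)\notin E_{U_r}]\,d\rho_{U_r}(u').$$

Suppose $z\notin Y_r$, and let $p$ be a polynomial within $e_r(z)$ of $F(\cdot,z)$ on $U_r$. Splitting the integral in (5) into the section and its complement gives

$$\sup_{\mathcal D\cap U_r}p^2\le K_1\big(a_r(z)+e_r(z)\big)^2+\tfrac12\sup_{\mathcal D\cap U_r}p^2.$$

Hence $|F(u,z)|\le K(a_r(z)+e_r(z))$ for all $u\in\mathcal D\cap U$.

For a general $z$, consider the smallest $r$ with $z\in Y_r$. If there is none, apply this bound at level $r_1$. If $r>r_0$, apply it at level $r-1$. If $r=r_0$, apply (8). In every case $|F(u,z)|\le F_1(z)+F_2(z)$ for $u\in\mathcal D\cap U$, where

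$$F_1=K\Big(e_{r_1}+e_{r_0}\mathbb 1_{Y_{r_0}}+\sum_{r>r_0}e_{r-1}\mathbb 1_{Y_r}\Big),\qquad F_2=K\Big(\sigma+\sum_ra_r\Big).$$

Cauchy–Schwarz, (4) and (10) give

$$\mathbb EF_1\le K\epsilon+K\sum_r\frac{2^{-r\beta/2}}{\sqrt{n_r}}\le K\epsilon,\qquad\mathbb EF_2^2\le KJ\sum_r(v_{U_r}+\sigma^2).\tag{11}$$

**Stage 3: average the residual.** Give the leaf $U$ the block size $b_U=\lceil1+J\epsilon^{-2}\sum_r(v_{U_r}+\sigma^2)\rceil$. By (9), there is a constant $K_2$ with

$$b_U\le K_2J^2\big(1+(\sigma^2+V_{U^\circ})/\epsilon^2\big).$$

Call $U$ *heavy* if $r_0<r_1$ and $b_U>2K_2J^2(1+\sigma^2/\epsilon^2)$. Take $\Lambda$ blocks of $b_U$ samples from $U$, using the focus source if $U$ is heavy and the base source otherwise.

Let $(p_a)$ be an orthonormal polynomial basis for the measure $\rho_U$ used. Let $\hat w_a$ be the median of the block means of $p_a(u)(y-\hat f(x))$. For $u\in A\cap U$, return

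$$\hat g_i(u)=\mathbb E\hat f(u,Z)+\sum_a\hat w_ap_a(u).$$

*Accuracy.* Put $G(u)=\mathbb EF(u,Z)$ and $w_a=\int p_aG\,d\rho_U$. By (5), $|p_a|\le K$ on the part of $U$ in the design's domain. Split $F$ into a part bounded by $F_1$ and a part bounded by $F_2$. By (11), the expected absolute error of a block mean is at most

$$K\,\mathbb EF_1+K\sqrt{(\mathbb EF_2^2+\sigma^2)/b_U}\le K\epsilon.$$

Markov's inequality and the median trick give $|\hat w_a-w_a|\le K\epsilon$. Also, $G$ is within $\mathbb Ee_U(Z)\le K\epsilon$ of a polynomial on $U$. The map $G\mapsto\sum_aw_ap_a$ reproduces polynomials on $A\cap U$ and is bounded in the uniform norm. Therefore $|\hat g_i-g_i|\le K_0\epsilon$ on $A$ for a constant $K_0$.

*Plays.* A leaf that is not heavy has $b_U\le KJ^2(1+\sigma^2/\epsilon^2)$, using (4) if $r_0=r_1$. By (6), these leaves take at most $K\Lambda J^2N$ base plays.

A heavy leaf has $b_U\le2K_2J^2V_{U^\circ}/\epsilon^2$. Each level-$r_0$ cube meets $2^{(r_1-r_0)o_j}$ fibers of level $r_1$. By (6) and (4), the number of focus plays is at most

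$$K\Lambda J^2\epsilon^{-2}\,2^{r_1(s-o_j)}\,2^{(r_1-r_0)o_j}\,2^{-r_0\beta}\le K\Lambda J^2Dn^{-(\beta+o_j)/d}.$$

**Regret.** By Appendix A.1 and (7), the call has regret at most $K\Lambda J^3\pi_{\rm b}n$.

In the first case of the plan, $\pi_{\rm b}n=\Phi_i(\epsilon)\le C\epsilon$. In the second case all plays are active, so the regret is also at most $KC\epsilon$. In that case, either $\Phi_i(\epsilon)>C\epsilon$, or $\pi_{\rm b}=\pi_*$ and so $\pi_{\rm b}n\le\Phi_i(\epsilon)$. The call's regret is thus always at most $K\Lambda J^3\min\{C\epsilon,\Phi_i(\epsilon)\}$.

Summing over calls proves the first inequality, with the discretization loss $c_1$ absorbed by the term $\tau=0$. For the second, bound each minimum by $\Psi(C)$ when $2^\tau\le C/c_1$ and by $C2^{-\tau}$ otherwise, and use $\Psi(C)\ge c_1$ and $m\le2^d$. ∎

### A.4 Proof of Theorem 4.3

Choose a maximal $i$ and $\epsilon\ge c_1/(2C)$ with $\min\{C\epsilon,\Phi_i(\epsilon)\}\ge\Psi(C)/2$. Keep the notation $x=(u,z)$ and $Z\sim P$.

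Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. For a cube $Q$ of any dimension, let $T_Q$ be the affine map onto the unit cube, and put $\psi_Q(x)=\prod_\ell\psi((T_Qx)_\ell)$.

We estimate norms as follows. If $\varphi$ on $\mathbb R^d$ satisfies $\|\varphi\|_{H^l}\le ah^{-l}$ for $l=0$ and $l=\lceil\alpha\rceil$, then Hölder's inequality in the Fourier domain gives

$$\|\varphi\|_k\le Kah^{-\alpha}.\tag{12}$$

The same holds for root-mean-square norms of random functions. Note that $2\alpha-s=\beta$.

**Reduction.** Let $\phi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[3/4,1]$. Put $f_0(x)=b_0\prod_{\ell\in\mathcal I_i}\phi_0(x_\ell)$, with a constant $b_0>0$ such that $\|f_0\|_k\le1/2$. Every other control set leaves a variable of $\mathcal I_i$ random. Its values under $f_0$ are therefore at most $b_0-2\Delta$, where $\Delta=b_0/(8\kappa)$.

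Call $f_0+\varphi$ *hard with target* $U\subseteq[0,1/2]^s$ if $\|\varphi\|_k\le\Delta$ and, for some $G\ge\epsilon/K$,

$$\max_{u\in U}\mathbb E\varphi(u,Z)\ge G,\qquad\sup_{u\notin U}\mathbb E\varphi(u,Z)\le G/2.$$

Such a function has norm at most 1. Since $|\varphi|\le\Delta$, every play has regret at least its price divided by $K$, except possibly plays of set $i$ with $u\in U$.

Let $0<R\le C\epsilon/2$. The total price of a run is at least $\epsilon(C-c_m)\ge R$. Cut the run just after the learner chooses the first play that brings the total price to at least $R$. The earlier plays are called *observed*, and their total price is below $R$.

Let $\mathcal E(U)$ be the event that more than half the price of the cut run goes to plays of set $i$ with $u\in U$. These events are disjoint for disjoint targets. For a hard function with target $U$, we have $R_T\ge R/K$ outside $\mathcal E(U)$.

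**Part (a).** Take $R=\min\{C\epsilon/2,\pi_*N/4\}$, so that at most $N/4$ plays are observed. Let $\eta_0$ be a small constant. We use one of two families, each with $h=1/(2M)$.

- If $N=\epsilon^{-d/(\nu+q)}$, take $M=\lceil4\epsilon^{-1/(\nu+q)}\rceil$. Use $\varphi=\eta_0h^\nu\psi_{U\times W}$ for the $M^d$ cubes $U\times W$ of side $h$ in $[0,1/2]^d$. Here we can take $G=\eta_0h^\nu(h/2\kappa)^q\ge\epsilon/K$.
- Otherwise take $M=\lceil4\epsilon^{-2/\beta}\rceil$. Use $\varphi=\eta_0\epsilon\,\psi_U(u)$ for the $M^s$ cubes $U$ of side $h$ in $[0,1/2]^s$, extended to $\mathbb R^d$ with a fixed cutoff in $z$.

By (12), these functions are hard with target $U$. Under $f_0$, the average probability of $\mathcal E(U)$ over the family is at most $M^{-s}\le1/4$.

Suppose $N$ equals one of its first two terms. The family then has at least $N$ members, with disjoint supports. The runs under $f_0$ and $f_0+\varphi$ can be coupled to agree until the support of $\varphi$ is hit. So their average total variation distance is at most $1/4$.

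Otherwise $N=\sigma^2D$. The average Kullback–Leibler (KL) divergence is then at most $(N/4)\epsilon^2/(2\sigma^2M^s)\le1/8$, and Pinsker's inequality gives the same bound.

Hence some member of the family has, with probability at least $1/2$,

$$R_T\ge\min\{C\epsilon,\pi_*N\}/K.\tag{13}$$

By (3) and $\pi_*\ge c_1\epsilon$, we have $\Phi_i(\epsilon)\le\min\{c_m/c_1,1+\sigma^{-2}\}\,\pi_*N$. This proves (a).

**Part (b).** By (13), we may assume $N'>N$, so $q\ge1$ by (3). Every control set is contained in $\mathcal I_i$. Thus $z_t\sim P$ given the past and given $u_t$, which now denotes all the $\mathcal I_i$-coordinates of $x_t$. We reveal exact function values, since the learner can add noise itself. Take

$$R=\min\{C\epsilon/2,\ \eta\,\pi_*N'\},\qquad\eta=1/(K_3\log(2/\epsilon)),$$

where the constant $K_3$ is chosen last.

*Step 1: scales.* Put $h_0=(N')^{-1/d}$, $H_0=\epsilon^{2/\beta}$ and $S_0=Dh_0^{\beta+d}=H_0^{-\beta-s}h_0^{\beta+d}$. The definition of $N'$ says that

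$$\pi_jS_0h_0^{o_j}\ge\pi_*\quad\text{for all }j,\text{ with equality for some }j.\tag{14}$$

Taking $\pi_j=\pi_*$ gives $S_0\ge1$, and hence $H_0\le h_0$. The equality case gives $S_0\le h_0^{-s}$. Also, $N'>N$ gives $h_0^{\beta+q}\le\epsilon^2$.

Choose a prime $M$ between $\max\{s,\lceil1/h_0\rceil\}$ and twice that number. Then $h=1/(2M)$ lies in $[h_0/K,h_0]$.

*Step 2: sites that are hard to aim at.* Index the cubes of side $h$ in $[0,1/2]^s$ by $\mathbb F_M^s$. Let $e\le s-1$ be the largest integer with $M^e\le S_0$, and let $a=\lfloor S_0/M^e\rfloor\le M$.

As in a Reed–Solomon code, take the vectors $(p(1),\dots,p(s))$ for the polynomials $p$ over $\mathbb F_M$ of degree at most $e$ whose degree-$e$ coefficient lies in $\{0,\dots,a-1\}$. Call the corresponding cubes *sites*. There are $S=aM^e\in[S_0/2,S_0]$ sites. Fixing any $o$ coordinates leaves at most $\max\{1,SM^{-o}\}$ of them.

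By (14), a play of set $j$ lands in some site with probability at most

$$K\max\{1,Sh^{o_j}\}h^{s-o_j}\le KSh^s\pi_j/\pi_*.$$

The observed plays have total price below $\eta\pi_*N'$, so

$$\mathbb E\,\#\{\text{observed }t:u_t\text{ lies in a site}\}\le K\eta Sh^{-q}.\tag{15}$$

*Step 3: signals and clutter.* Put $M'=16\lceil h/H_0\rceil$. Divide the concentric cube of side $h/2$ in each site into $(M')^s$ cubes of side $H=h/(2M')\in[H_0/K,H_0]$. Denote these $S(M')^s\ge16$ cubes by $U_\omega$ and their centers by $u_\omega$. Partition $[0,1]^q$ into cubes $W$ of side $h$. A *cell* is a product $Q=U\times W$ with $U$ a site. Define

$$\varphi_\omega(u,z)=\eta_0\epsilon\,\psi_{U_\omega}(u)\sum_W\psi_W(z),\qquad\zeta=b\sum_{\text{cells }Q}\psi_Q\cdot(\zeta_Q\circ T_Q),\qquad b=\eta_1\sqrt{h^\beta/S}.$$

The $\zeta_Q$ are independent centered Matérn Gaussian fields on $[0,1]^d$ with RKHS $H^{\alpha'}$, where $\alpha'=\lceil\alpha\rceil+d$. Their smoothness parameter $\alpha'-d/2$ exceeds $\lceil\alpha\rceil$, so $\mathbb E\|\zeta_Q\|^2_{H^{\lceil\alpha\rceil}}\le K$.

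By (12) and disjointness of supports,

$$\|\varphi_\omega\|_k^2\le K\eta_0^2\epsilon^2H^{-\beta}\le K\eta_0^2,\qquad\mathbb E\|\zeta\|_k^2\le Kb^2Sh^{-\beta}=K\eta_1^2.$$

Fix $\eta_0$ so that $\|\varphi_\omega\|_k\le\Delta/2$. The marginal of $\varphi_\omega$ vanishes outside $U_\omega$ and has maximum $G'\ge\eta_0\epsilon(2\kappa)^{-q}$.

On a rescaled site, $\int\zeta(\cdot,z)\,dP(z)$ is a sum over $W$ of independent centered elements of $H^{\lceil\alpha\rceil}([0,1]^s)$. By the density bound, each has mean-square norm at most $Kb^2h^{2q}$. The Sobolev embedding and a sum over sites give

$$\mathbb E\sup_u\Big|\int\zeta(u,z)\,dP(z)\Big|^2\le KSb^2h^q\le K\eta_1^2\epsilon^2.$$

Fix a constant $\eta_1$ so small that, with probability at least $15/16$, we have $\|\zeta\|_k\le\Delta/2$ and the marginal of $\zeta$ is at most $G'/4$ in absolute value. On this event, $f_0+\zeta+\varphi_\omega$ is hard with target $U_\omega$.

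*Step 4: information.* Let $\mathbb P_0$ and $\mathbb P_\omega$ be the laws of the cut run under $f_0+\zeta$ and $f_0+\zeta+\varphi_\omega$, with $\zeta$ random and unconditioned. Let $I_t$ be the least squared norm, in the RKHS of $\zeta$, of a function agreeing with $\varphi_\omega$ at $x_1,\dots,x_t$. Let $I$ be its value after all observed plays.

For fixed queries, the KL divergence between the two Gaussian observation vectors is $I_t/2$. The two conditional laws of $y_t$ have equal variances, and their means differ by an amount that depends only on the queries. So their divergence is $(I_t-I_{t-1})/2$, also when the queries are adaptive.

Stop the experiment just before revealing a $y_t$ with $I_t>1/64$. The stopped laws have divergence at most $1/128$, so Pinsker's inequality gives

$$\mathbb P_\omega(\mathcal E(U_\omega))\le\mathbb P_0(\mathcal E(U_\omega))+\mathbb P_0(I>1/64)+1/16.\tag{16}$$

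Let $U$ be the site containing $U_\omega$, and let $W(z)$ be the cube containing $z$. For a suitable constant $K$, define

$$\Theta(z;u',z')=1+\frac{Kh^2\,\mathbb 1[u'\in U,\ z'\in W(z)]}{(H+|u'-u_\omega|+|z-z'|)^2},\qquad\Sigma_t=\sum_{l\le t:\ u_l\in U_\omega}\ \prod_{l'\le t,\ l'\ne l}\Theta(z_l;x_{l'}).$$

On a cell $Q=U\times W$, we have $\varphi_\omega=\eta_0\epsilon\,\psi_Q\psi_{U_\omega}$, because $\psi_U=1$ on $U_\omega$. Apply Lemma A.3 in each such rescaled cell to $\psi_{U_\omega}$, with $\varrho=H/h$. The queries are almost surely distinct. For $u_l\in U_\omega$ and $x'=(u',z')$,

$$\max\{|x_l-x'|,H\}\ge(H+|u'-u_\omega|+|z_l-z'|)/K.$$

Adding the squared norms over cells, and using $S\le S_0$, yields

$$I_t\le K(\epsilon/b)^2\,\Sigma_t\le K\Sigma_t/\bar n,\qquad\bar n:=H^sh^{-d}.\tag{17}$$

*Step 5: close queries are rare.* Integrating over one coordinate of $z'$ and bounding the volume in the others shows that, for all $z$ and $u'$,

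$$\int\Theta(z;u',z')\,dP(z')\le1+\vartheta(u'),\qquad\vartheta(u'):=\frac{Kh^{q+1}\,\mathbb 1[u'\in U]}{H+|u'-u_\omega|}.$$

Define

$$\Gamma_t=\int\prod_{l\le t}\Theta(z;x_l)\,dP(z),\qquad\Pi_t=\prod_{l\le t}(1+\vartheta(u_l)),\qquad n_t=\#\{l\le t:u_l\in U_\omega\}.$$

Under $\mathbb P_0$, conditionally on the past and on $u_t$,

$$\mathbb E\Gamma_t\le(1+\vartheta(u_t))\Gamma_{t-1},\qquad\mathbb E\Sigma_t\le(1+\vartheta(u_t))\Sigma_{t-1}+\mathbb 1[u_t\in U_\omega]\,\Gamma_{t-1}.$$

Consider the process $\big(\Sigma_t+(\sqrt\eta\,\bar n-n_t)\Gamma_t\big)/\Pi_t$. Freeze it at the last observed play, or just before $n_t$ exceeds $\sqrt\eta\,\bar n$ if that happens first. Freezing is decided before $z_t$ is drawn. The two inequalities therefore make the process a nonnegative supermartingale with initial value $\sqrt\eta\,\bar n$. Write $n$, $\Pi$ and $\Sigma$ for the values after all observed plays. Markov's inequality gives

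$$\mathbb P_0\big(n\le\sqrt\eta\,\bar n,\ \ \Pi\le3,\ \ \Sigma>3\eta^{1/4}\bar n\big)\le\eta^{1/4}.$$

We now average over $\omega$. By (15), the average of $\mathbb E_0n$ is at most $K\eta h^{-q}(M')^{-s}\le K\eta\bar n$. So $n>\sqrt\eta\,\bar n$ has average probability at most $K\sqrt\eta$.

For $u'$ in a site, a harmonic sum along one coordinate shows that the average of $\vartheta(u')$ is at most $Kh^q\log(2M')/S$. Outside the sites it is zero. The event $\Pi>3$ requires $\sum_t\vartheta(u_t)>1$. By (15), its average probability is at most $K\eta\log(2/\epsilon)$.

Outside these three events, (17) gives $I\le K\eta^{1/4}$. For $K_3$ large enough, the average of $\mathbb P_0(I>1/64)$ is therefore at most $1/16$. By (16), the average of $\mathbb P_\omega(\mathcal E(U_\omega))$ is at most $3/16$.

Thus, with probability at least $3/4$ over $\omega$, $\zeta$ and the run, the objective is hard and $R_T\ge R/K$. Some fixed hard objective achieves this probability. Since $R\ge\Psi(C)/(K\log(2C/c_1))$, part (b) follows. ∎

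### A.5 Proof of Corollary 4.4

By (3), $c_1\epsilon N\le\Phi_i(\epsilon)\le c_m\epsilon N$. For fixed costs, $\Psi(C)$ is thus of order $\max_i\sup_{\epsilon\le1}\epsilon\min\{C,N\}$.

For $C\ge1$ and $a>0$, we have $\sup_{\epsilon\le1}\epsilon\min\{C,\epsilon^{-1/a}\}=C^{\max\{1-a,0\}}$. The first two terms of $N$ therefore give the exponent $\max\{0,(s-\nu)/d,3/2-\alpha/s\}$. This equals $\chi$, because

$$\frac{s-\nu}d-\Big(\frac32-\frac\alpha s\Big)=\frac{(s-\alpha)(s-d)}{sd}.$$

Since $D=\epsilon^{-2/(1-\theta)}$, the third term gives $C(\sigma^2/C)^{(1-\theta)/2}$. Both contributions are nondecreasing in $s$. Theorems 4.2 and 4.3(a) now give the rate.

If $\sigma=0$ and $s<\nu$, then $\epsilon N\le\epsilon^{a}$ for some $a>0$ and every maximal set. The series in Theorem 4.2 then sums to at most $Kc_m\log(2/\delta)$. ∎

### A.6 Other Lemmas

**Lemma A.1** ([7]; see also [16, Lemma 4]). *For the Matérn kernel and $\|f\|_k\le1$, the level-$r$ cubes of $[0,1]^d$ satisfy $\sum_Qe(Q)^2\le K2^{-2r\nu}$.*

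*Proof.* Polynomial approximation in Sobolev spaces and scaling give $e(Q)\le K2^{-r(\alpha-d/2)}|f|_{H^\alpha(Q)}$, where the seminorm is the Sobolev–Slobodeckij seminorm. The squared seminorms on disjoint cubes sum to at most $|f|^2_{H^\alpha(\mathcal X)}\le K$. ∎

**Lemma A.2.** *Let $V\ge0$, and let $\bar V$ be the mean of $n$ independent copies. There is an event $E$, in the sample space of $V$, of probability at most $4/n$ such that $w:=\mathbb E[V\mathbb 1_{E^c}]$ satisfies $\Pr(32\bar V\ge w)\ge7/8$.*

*Proof.* If $n\le4$, let $E$ be the whole space. Otherwise choose $v$ with $\Pr(V>v)\le4/n\le\Pr(V\ge v)$, and let $E=\{V>v\}$.

If $v\ge nw/32$, it suffices that some copy is at least $v$, which has probability at least $1-e^{-4}$. If $v<nw/32$, the mean of the copies of $V\mathbb 1_{E^c}$ has variance at most $vw/n\le w^2/32$. By Chebyshev's inequality, it is at least $w/2$ with probability at least $7/8$. ∎

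**Lemma A.3.** *Let $0<\varrho\le1$, and let $\phi$ be smooth on $\mathbb R^d$, with derivatives of each order $0\le l\le\alpha'$ bounded by $K\varrho^{-l}$. For every finite $Y\subset[0,1]^d$, there is a $\tilde\phi$ equal to $\phi$ on $Y$ with*

$$\|\tilde\phi\|_{H^{\alpha'}([0,1]^d)}^2\le K\sum_{y\in Y:\ \phi(y)\ne0}\ \prod_{y'\in Y\setminus\{y\}}\frac K{\max\{|y-y'|,\varrho\}^2}.$$

*Proof.* We use Kergin interpolation [18]. For $g\in C^n(\mathbb R^d)$ and points $y_0,\dots,y_n$, the polynomial

$$x\mapsto\sum_{l=0}^n\int\nabla^lg\Big(\sum_{a\le l}\theta_ay_a\Big)[x-y_0,\dots,x-y_{l-1}]\,d\theta$$

agrees with $g$ at these points. The $l$-th integral is over the standard $l$-simplex, which has mass $1/l!$.

Use a smooth partition of unity to split $\phi$ into pieces with the same derivative bounds, supports of diameter at most $\varrho/2$, and overlap at most $K$. Discard the pieces that vanish on $Y$. For a remaining piece $\phi_1$, choose $y\in Y$ with $\phi_1(y)\ne0$, so that $\phi(y)\neq0$. Call $y'\in Y\setminus\{y\}$ *near* if $|y-y'|\le\varrho$ and *far* otherwise, and let $n$ count the near points. We claim that $\phi_1$ has an interpolant on $Y$ whose $C^{\alpha'}([0,1]^d)$ norm is at most

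$$K^{|Y|}\varrho^{-n}\prod_{y'\text{ far}}|y-y'|^{-1}.$$

If $n\ge\alpha'$, use $\phi_1$ itself, noting that $|y-y'|\le\sqrt d$. Otherwise put

$$p(x)=\prod_{y'\text{ far}}\Big(1+\frac{\langle x-y,\,y-y'\rangle}{|y-y'|^2}\Big).$$

Each factor vanishes at its $y'$, is at least $1/2$ on the support of $\phi_1$, and has gradient of norm $1/|y-y'|\le1/\varrho$. So $\phi_1/p$, extended by zero, has derivatives of order $l\le\alpha'$ bounded by $K^{|Y|}\varrho^{-l}$. Its Kergin polynomial at $y$ and the near points has $C^{\alpha'}$ norm at most $K^{|Y|}\varrho^{-n}$. Multiplying this polynomial by $p$ gives an interpolant of $\phi_1$ on all of $Y$. Each factor of $p$ has $C^{\alpha'}$ norm at most $K/|y-y'|$, which proves the claim.

Let $\tilde\phi$ be the sum of these interpolants. Each $y$ is chosen at most $K$ times. Squaring by Cauchy–Schwarz loses a factor of at most $K|Y|\le K2^{|Y|}$, which the constants in the product absorb. ∎

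## B Limitations

Theorems 4.2 and 4.3 need Matérn kernels and known densities bounded above and below, and logarithmic gaps remain between them. Theorem 4.1 needs neither assumption, but we do not claim that it is optimal for every kernel.

We have not proved $\Psi$ tight when there are several maximal control sets and, at the same time, $\sigma\to0$ and $c_m/c_1\to\infty$. The upper bound still holds there. The proof of Theorem 4.3(b) does not apply, because one control set can then fix variables over which another averages.
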